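\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{assm}{Assumption}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}
\title{On the control of sign errors by thresholded LASSO and thresholded Basis Pursuit with a few control variables at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thresholded LASSO, Basis Pursuit (BP) and Basis Pursuit DeNoising (BPDN) recover the sign of a large identifiable vector $\beta\in\R^p$, provided that the threshold is well chosen. Artificial control columns can help to choose it, but too many of them destroy identifiability. Tardivel and Bogdan therefore proposed adding them in small batches. We ask whether small batches can give an error guarantee. For their rule the answer is no. For Gaussian designs with linear sparsity, its family-wise error rate obeys a zero-one law, and for BP with a sufficiently sparse signal the limit is $1$. After a small change the answer is yes. Run $B$ fits with $q$ controls each, and keep the variables which exceed the controls of their own fit every time, with a constant sign. When the columns are conditionally iid, the probability of any false discovery or wrong sign is at most $p/(qB+1)$. This holds for every sample size, every $\beta$, every noise distribution and every fixed tuning parameter. It extends to Gaussian designs with any known invertible covariance. For iid Gaussian designs and $q=o(p)$, the new rule recovers the sign up to the Donoho-Tanner curve. To first order, it needs no larger a signal than the best threshold chosen with knowledge of $\beta$.
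\end{abstract}

\section{Introduction}
We observe
$$Y=X\beta+\varepsilon,$$
where $X=(X_1|\dots|X_p)$ has $n\le p$ rows and the noise $\varepsilon$ is independent of $X$. We wish to estimate the vector $S(\beta)\in\{-1,0,1\}^p$ of the signs of $\beta$, and to bound the probability of declaring an incorrect non-zero sign.

\subsection{Thresholded estimators and identifiability}
For a matrix $A$ and a response $y$, let
\begin{equation}\label{fit}
\widehat x(A,y):=\underset{x}{\rm argmin}\;\ell(y-Ax)+\|x\|_1 .
\end{equation}
LASSO corresponds to $\ell(r)=\|r\|_2^2/(2\lambda)$. BPDN corresponds to the loss equal to $0$ when $\|r\|_2^2\le R$ and to $+\infty$ otherwise. BP is the case $R=0$, which we also denote by $\lambda=0$. We write $\widehat\beta:=\widehat x(X,Y)$, and $\widehat\beta^\tau_j:=\widehat\beta_j{\bf 1}\{|\widehat\beta_j|>\tau\}$ for the thresholded estimator.

A vector $x$ is identifiable with respect to $A$ if every other solution of $Ax'=Ax$ has a strictly larger $\ell_1$ norm. This property depends only on $S(x)$. Tardivel and Bogdan \cite[Theorem 1]{TB} showed that it decides whether a good threshold exists. If $\beta$ is not identifiable, then $\widehat\beta_i\beta_i\le0$ for some $i$ in the support of $\beta$, whatever the noise. If $\beta$ is identifiable and its non-zero components tend to infinity at comparable rates, then eventually $S(\widehat\beta^\tau)=S(\beta)$ for some $\tau$.

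Suppose that $X$ has iid centered Gaussian entries, that $\beta$ has $k$ non-zero components, and that $n/p\to\delta$ and $k/n\to\xi$. The probability of identifiability then tends to $1$ if $\xi<\rho(\delta)$ and to $0$ if $\xi>\rho(\delta)$, where $\rho$ is the Donoho-Tanner curve \cite{DT,ALMT}.

\subsection{Choosing the threshold with control variables}
A good threshold depends on $\beta$, and one computed under $\beta=0$ may be too small \cite{TB}. A natural remedy is to append control columns, distributed like those of $X$, and to look at their coefficients. To control the probability of at least one false discovery (the FWER) at level $\alpha$, one needs about $p/\alpha$ controls. Appending them all at once makes identifiability much harder to satisfy.

For this reason, Section 4.2 of \cite{TB} introduces the controls in batches $Z^{(1)},Z^{(2)},\dots$ of $q$ columns each. Let
$$(\widehat\beta^{(b)},\widehat\gamma^{(b)}):=\widehat x\big((X|Z^{(b)}),Y\big)\in\R^p\times\R^q,\qquad \tau_b:=\|\widehat\gamma^{(b)}\|_\infty .$$
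The threshold $\widehat\tau$ of \cite{TB} is the $1-\alpha$ quantile of $M:=\max\{\tau_b:b\le\lceil p/q\rceil\}$, with $q=p/10$, and it is applied to $\widehat\beta$. We call this the \emph{pooled rule}. It is presented as a heuristic and performs well in simulations. This raises the following question.
\begin{quote}
Can controls added a few at a time give the same error guarantee as controls added all at once, without the loss of identifiability?
\end{quote}
We show that the pooled rule does not achieve this, but that the following \emph{unanimous rule} does. Given $B$ fits, define
\begin{equation}\label{rule}
\widetilde\beta_j:=\Big(\min_{b\le B}\{\widehat\beta^{(b)}_j-\tau_b\}\Big)_+-\Big(\min_{b\le B}\{-\widehat\beta^{(b)}_j-\tau_b\}\Big)_+ .
\end{equation}
Thus $\widetilde\beta_j\ne0$ when variable $j$ has the same sign in all fits and, in each fit, exceeds all the controls of that fit in absolute value.

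\subsection{Error control by knockoffs and randomization tests}
Knockoffs \cite{BC,CFJL} control the false discovery rate, and a directional version is given in \cite{BC2}. For iid columns, the exchangeability of null and control variables within one fit is used in \cite{WBC,WSBBC}. Results on family-wise errors and on several knockoff copies in one fit can be found in \cite{JS,GZ}. Derandomized knockoffs \cite{RWC} combine many fits, but their assumption-free bound comes from Markov's inequality and does not improve with the number of fits.

The conditional randomization test \cite{CFJL} and its distilled version \cite{LKJR} give exact p-values for general known design distributions, at the cost of separate fits for the tested variables. The holdout version \cite{HRT} avoids refitting by splitting the sample. Table \ref{tab} compares the methods which use the whole sample.

\begin{table}[h]
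\centering\small
\begin{tabular}{l|c|c|l}
Method & Fits & Extra columns per fit & Finite sample guarantee\\\hline
Randomization test \cite{CFJL} & $p^2/\alpha$ & $0$ & FWER\\
Distilled test \cite{LKJR} & one per tested variable & $0$ & FWER\\
All controls at once & $1$ & $p/\alpha$ & FWER\\
Pooled rule \cite{TB} & $10^4$ & $p/10$ & none\\
Unanimous rule & $p/(q\alpha)$ & any $q\ge1$ & FWER, signs, magnitudes
\end{tabular}
\caption{Approximate cost of error control at level $\alpha$. The first two methods use a Bonferroni correction.}\label{tab}
\end{table}

Voting over repeated fits with artificial columns is itself not new. Boruta \cite{KR} counts how often a variable exceeds the best artificial variable and refers this count to a heuristic binomial law. The T-Rex selector \cite{MMP} uses such votes to target the false discovery rate. To our knowledge, the finite sample bound for a unanimous vote and its extension to signs are new.

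For $q=1$, the bound is a tournament argument of the kind used for the jackknife+ \cite{BCRT} and for permutation-augmented regressions \cite{Guan}. For general $q$, we borrow the feasibility inequality for symmetric auctions \cite{Matthews,Border}, in its majorization form \cite{HR}.

\subsection{Illustration of the main results}\label{illus}
Take $n=1$, $\beta=0$, $\varepsilon\neq0$ and iid continuous entries in the design. BP puts all its weight on the entry of largest absolute value. A control receives weight only if it is larger still, and its coefficient is then smaller in absolute value. Hence the pooled rule, with the quantile computed given $(X,Y)$, has FWER equal to $1$. The unanimous rule errs exactly when the largest of all $p+qB$ entries belongs to $X$. This has probability $p/(p+qB)$, so our bound $p/(qB+1)$ is nearly attained.

The simulations in \cite{TB} use $n/p=1/3$ and $\alpha=0.05$. For Gaussian designs with these proportions, the limiting sparsity for identifiability is $k/n=\rho(1/3)\approx0.31$. Adding all controls at once lowers it to $\rho(1/63)\approx0.12$. The unanimous rule with $q=p/10$ needs $200$ fits, whatever the value of $p$, and reaches $\rho(1/3.3)\approx0.29$.

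\subsection{Organization of the article}
Section 2 contains the finite sample results, of which Theorem \ref{main} is the principal one. Section 3 treats Gaussian designs with linear sparsity. There, Theorem \ref{zeroone} gives the zero-one law for the pooled rule, and Theorem \ref{power} gives the signal size sufficient for the unanimous rule. All proofs are collected in the Appendix.

\subsection{Notation and assumptions}
We write $I:={\rm supp}(\beta)$, $k:=|I|$, $\beta_{\min}:=\min_{i\in I}|\beta_i|$ and $L_p:=\sqrt{2\log p}$. The matrix $X$ without column $j$ is $X_{-j}$. The closed segment between $0$ and $\beta_j$ is $[0,\beta_j]$, whatever the sign of $\beta_j$. The variable $N$ is standard normal and $\overline\Phi(x):=\P(N>x)$.

\begin{assm}\label{A1}
There is a random element $U$ such that, given $U$, the columns of $X$ are iid with a density $\nu_U$ on $\R^n$. The noise is independent of $(U,X)$. Given $(U,X,\varepsilon)$, all control columns are iid with density $\nu_U$.
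\end{assm}
If $U$ is not observed, it is drawn once from its conditional law given $X$. Both Gaussian designs of \cite{TB} are covered: $U$ is constant for independent columns, and is the common factor for positively equicorrelated columns.

Under Assumption \ref{A1}, the matrices $X$ and $(X|Z^{(b)})$ almost surely have rank $n$ and columns in general position. The minimizer in (\ref{fit}) then exists and is unique for every response; see \cite{Tib} for LASSO and the supplement of \cite{TB} for BP and BPDN.

\section{The unanimous rule controls sign errors in finite samples}

\begin{thm}\label{main}
Suppose that Assumption \ref{A1} holds, and use LASSO with any fixed $\lambda>0$ or BPDN with any fixed $R\ge0$. For all $q,B\ge1$, all $\beta\in\R^p$ and all $j$,
$$\P\big(\widetilde\beta_j\notin[0,\beta_j]\big)\le\frac1{qB+1}.$$
In particular, with probability at least $1-p/(qB+1)$, every $j$ such that $\widetilde\beta_j\ne0$ satisfies
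$$S(\widetilde\beta_j)=S(\beta_j)\quad\text{and}\quad|\widetilde\beta_j|\le|\beta_j|.$$
\end{thm}

The vector $\beta$ need not be sparse or identifiable. The noise may be dependent, biased or heavy-tailed, and its law need not be known. Besides controlling signs, the theorem says that the $|\widetilde\beta_j|$ are simultaneous lower confidence bounds for the $|\beta_j|$. This is the shrinkage property which Donoho \cite{Donoho} obtained for soft-thresholding in the Gaussian sequence model.

The bound is the one we would get by ranking variable $j$ and all $qB$ controls in a single fit. Yet controls from different batches never appear together, and each batch changes all the fitted coefficients. The next proposition shows that no stability of the fit is needed to overcome this.

Call $T$ a \emph{score} if it measurably assigns a real number to each column of a matrix, given a response and $U$, in such a way that permuting the columns permutes these numbers.

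\begin{prop}\label{tournament}
Let $Y^0$ be a response such that, given $(U,X_{-j},Y^0)$, the column $X_j$ and the $qB$ controls are iid. Let $T^{(b)}\in\R^{p+q}$ be the scores of $(X|Z^{(b)})$ for the response $Y^0$, and let
$$D_j:={\rm card}\big\{(b,l): b\le B,\ l\le q,\ T^{(b)}_{p+l}\ge T^{(b)}_j\big\}.$$
Then, for every integer $d\ge1$,
$$\P(D_j=0)\le\frac1{qB+1}\qquad\text{and}\qquad\P(D_j\le d)\le\frac{e\,(d+1)}{qB+1}.$$
\end{prop}

The first bound is an equality when the score of a column depends only on that column and the response, and ties have probability zero. The second shows that the same $B$ fits give a valid p-value $\min\{1,e(D_j+1)/(qB+1)\}$ for each hypothesis $\beta_j=0$. Since the score is arbitrary, the FWER of the unanimous rule remains at most $p/(qB+1)$ when $\lambda$ is chosen by cross-validation, with fixed folds, within each fit.

A Gaussian design with general covariance can be reduced to this setting by splitting off an iid component.

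\begin{corr}\label{cov}
Let the rows of $X$ be iid $\mathcal N(0,\Sigma)$ and let $0<\kappa<\lambda_{\min}(\Sigma)$. For each row $x$ of $X$, independently draw the corresponding row of a matrix $X^\circ$ from $\mathcal N(\kappa\Sigma^{-1}x,\,\kappa Id-\kappa^2\Sigma^{-1})$. Fit $Y$ on $(X^\circ|Z^{(b)}|X-X^\circ)$, where the controls have iid $\mathcal N(0,\kappa)$ entries, and apply (\ref{rule}) to the coefficients of $X^\circ$. Then the conclusions of Theorem \ref{main} hold.
\end{corr}

The split doubles the number of non-zero coefficients, so it has a cost in power. Under Assumption \ref{A1} no split is needed, and sign recovery is governed by identifiability with only $q$ extra columns.

\begin{prop}\label{ident}
In the setting of Theorem \ref{main}, fix a sign vector $s$ with $k\ge1$ non-zero components and let $S(\beta)=s$. Let $\mathcal I$ be the event that $(s,0)$ is identifiable with respect to $(X|Z^{(b)})$ for every $b\le B$.\\
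{\bf Necessary condition:} $\P(S(\widetilde\beta)=s)\le\P(\mathcal I)$.\\
{\bf Sufficient condition:} $\displaystyle\liminf_{\beta_{\min}\to\infty}\P(S(\widetilde\beta)=s)\ge\P(\mathcal I)-\frac{p-k}{qB+1}$.
\end{prop}

\section{The two rules under linear sparsity}

\begin{assm}\label{A2}
The entries of $X$ and of the controls are iid $\mathcal N(0,1/n)$, and $\varepsilon\sim\mathcal N(0,\sigma^2Id)$ with $\sigma>0$ fixed. The estimator is LASSO or BP, with $\lambda\ge0$ fixed. As $n\to\infty$,
$$n/p\to\delta\in(0,1),\qquad k/n\to\xi\in(0,1),\qquad q/p\to c\in[0,\infty).$$
We set $\delta_c:=\delta/(1+c)$.
\end{assm}

For $a\ge0$ define
$$m(a):=\xi(1+a^2)+(1/\delta-\xi)\,\E(|N|-a)_+^2,\qquad d(a):=\xi+(1/\delta-\xi)\,\P(|N|>a).$$
It is known that $\xi<\rho(\delta)$ if and only if $\min_a m(a)<1$ \cite{BLM,ALMT}. In this case the equations
\begin{equation}\label{SE}
\sigma_*^2\,(1-m(a))=\sigma^2,\qquad a\,\sigma_*\,(1-d(a))=\lambda
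\end{equation}
have a unique solution with $a,\sigma_*>0$ (Lemma \ref{calib}). They are the state evolution equations of \cite{BM,MM} for infinitely large non-zero coefficients. We write $\sigma_*(\delta)$ for this effective noise level, with $\xi,\lambda,\sigma$ understood.

\subsection{The FWER of the pooled rule obeys a zero-one law}
In the next theorem, $\widehat\tau$ may be the quantile of $M$ given $(X,Y)$, its unconditional quantile, or an empirical quantile of replicates distributed as $M$.

\begin{thm}\label{zeroone}
Suppose that Assumption \ref{A2} holds with $c>0$ and $\xi<\rho(\delta_c)$, and that $\beta_{\min}/L_p\to\infty$. Fix $\alpha\in(0,1)$.
\begin{itemize}
\item[i)] If $\sigma_*(\delta_c)<\sigma_*(\delta)$, the FWER of the pooled rule tends to $1$.
\item[ii)] If $\sigma_*(\delta_c)>\sigma_*(\delta)$, the FWER of the pooled rule tends to $0$.
\end{itemize}
For every $\delta$ and $c$, case i) holds for BP when $\xi$ is small enough, and then also for LASSO when $\lambda$ is small enough. Case ii) holds when $\lambda$ minimizes $\sigma_*(\delta)$.
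\end{thm}

Case i) arises because adding useless columns can reduce the error of an interpolating estimator, a phenomenon studied for BP by Li and Wei \cite{LW}. The controls then measure the noise level of a better fit than the one being thresholded. For BP, (\ref{SE}) becomes
\begin{equation}\label{BP}
\overline\Phi(a)=\frac{1-\xi}{2(1/\delta-\xi)},\qquad \frac{\sigma^2}{\sigma_*^2}=(1-\xi)\,a\,\E(N-a\mid N>a)-\xi a^2 .
\end{equation}
Both cases occur at the proportions $\delta=1/3$, $c=1/10$ of \cite{TB}. Evaluating (\ref{BP}) for $\xi=0.05$, the controls lower $\sigma_*^2/\sigma^2$ from about $2.24$ to $2.18$. For $\xi=0.2$, they raise it from about $4.78$ to $5.09$. These differences are small, so the theorem does not conflict with the good behavior observed at $p=300$.

\subsection{The unanimous rule matches the best threshold}

\begin{thm}\label{power}
Suppose that Assumption \ref{A2} holds. Let $\alpha=\alpha_n\in(0,1)$ satisfy $\log(1/\alpha)=o(\log p)$, let $B=\lceil p/(q\alpha)\rceil$, and fix $\eta>0$.\\
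{\bf Necessary condition:} If $\xi>\rho(\delta_c)$, then $\P(S(\widetilde\beta)=S(\beta))\to0$.\\
{\bf Sufficient condition:} If $\xi<\rho(\delta_c)$ and $\beta_{\min}\ge(2+\eta)\,\sigma_*(\delta_c)L_p$, then
$$\P\big(S(\widetilde\beta)=S(\beta)\big)\ge1-\alpha-o(1).$$
{\bf Benchmark:} If $\xi<\rho(\delta)$ and $\|\beta\|_\infty\le(2-\eta)\,\sigma_*(\delta)L_p$, then
$$\P\big(\exists\,\tau\ge0:\ S(\widehat\beta^\tau)=S(\beta)\big)\to0 .$$
\end{thm}

When $q=o(p)$, which includes $q=1$, we have $\delta_c=\delta$. For non-zero coefficients of equal magnitude, the unanimous rule then has the same sparsity limit and the same first-order signal requirement as the best threshold for $\widehat\beta$ with the same $\lambda$.

\section{Conclusion}
Control variables can be added in arbitrarily small batches without weakening the error guarantee, provided that each variable is compared with the controls of the same fit. The resulting estimator controls false discoveries, wrong signs and overestimated magnitudes in finite samples. Transferring a threshold from the augmented fits to the original fit can instead produce false discoveries with probability tending to one.

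As with knockoffs, the law of the design must be known. We have not determined the limiting FWER of the pooled rule when $\sigma_*(\delta_c)=\sigma_*(\delta)$, in particular when $q=o(p)$. Nor have we determined how conservative the unanimous rule is in the regime of Section 3.

\section{Appendix}

\subsection{Proof of Proposition \ref{tournament}}
We work conditionally on $(U,X_{-j},Y^0)$ and denote by $\nu$ the common law of $X_j$ and the controls. Fix $\theta\in[0,1)$, with the convention $0^0=1$.

Let $V_0=X_j$ and let $V_1,\dots,V_q$ be the controls of the first fit. Let $R_l$ be the number of these $q+1$ columns, other than $V_l$, whose score is at least that of $V_l$. The pairs $(V_l,R_l)$ are exchangeable. Set $W(v):=\E(\theta^{R_0}\mid V_0=v)$. Given $X_j$, the $B$ fits are iid, so
$$\E\,\theta^{D_j}=\int W^B\,d\nu .$$

Let $E$ be a measurable set, let $u:=\nu(E)$, and let $K$ be the number of $V_l$ in $E$. Then $K$ is binomial with parameters $q+1$ and $u$. If these $K$ columns are sorted by decreasing score, the $i$-th has $R_l\ge i-1$. Therefore
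$$\int_EW\,d\nu=\frac1{q+1}\,\E\sum_{l=0}^q\theta^{R_l}{\bf 1}\{V_l\in E\}\le\frac{1-\E\,\theta^K}{(q+1)(1-\theta)}=\int_0^uw(t)\,dt,$$
where $w(t):=(1-(1-\theta)t)^q$. Taking $E=\{W>z\}$ gives, for every $z\ge0$,
\begin{equation}\label{major}
\int(W-z)_+\,d\nu\le\int_0^u(w(t)-z)\,dt\le\int_0^1(w(t)-z)_+\,dt .
\end{equation}
For $B\ge2$ and $x\ge0$ we have $x^B=B(B-1)\int_0^\infty z^{B-2}(x-z)_+\,dz$. Integrating (\ref{major}), or taking $z=0$ if $B=1$, we obtain
$$\E\,\theta^{D_j}\le\int_0^1(1-(1-\theta)t)^{qB}\,dt\le\frac1{(1-\theta)(qB+1)} .$$
The first claim is the case $\theta=0$. For the second, take $\theta=d/(d+1)$ and use $\P(D_j\le d)\le\theta^{-d}\,\E\,\theta^{D_j}$ together with $\theta^{-d}\le e$. \fin

\subsection{Proofs of Theorem \ref{main}, Corollary \ref{cov} and Proposition \ref{ident}}
We repeatedly use the following \emph{local principle}: if two proper convex functions differ by a constant near a point, then this point minimizes both or neither. In the next two lemmas, $A$ has rank $n$ and columns in general position, and $e_j$ is the $j$-th basis vector.

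\begin{lemm}\label{shift}
Let $x=\widehat x(A,y)$. If $x_j$ and $x_j-t$ are non-zero and have the same sign, then $\widehat x(A,y-tA_j)=x-te_j$.
\end{lemm}
{\bf Proof:} The functions
$$u\mapsto\ell(y-Ax-Au)+\|x+u\|_1\quad\text{and}\quad u\mapsto\ell(y-Ax-Au)+\|x-te_j+u\|_1$$
differ by a constant near $0$. The first is minimal at $0$. The second is the objective for the response $y-tA_j$, evaluated at $x-te_j+u$. \fin

\noindent{\bf Proof of Theorem \ref{main}:} Fix $j$ and let $Y^0:=Y-\beta_jX_j$. This is a function of $(X_{-j},\varepsilon)$, so Proposition \ref{tournament} applies to $Y^0$. We take the absolute fitted coefficients as scores. By uniqueness, they are permuted when the columns are permuted.

Suppose that $\widetilde\beta_j>\max(\beta_j,0)$. Then, for every $b$,
$$\widehat\beta^{(b)}_j>0\qquad\text{and}\qquad\widehat\beta^{(b)}_j-\beta_j>\tau_b\ge0 .$$
By Lemma \ref{shift}, the fit of $Y^0$ on $(X|Z^{(b)})$ is $(\widehat\beta^{(b)}-\beta_je_j,\widehat\gamma^{(b)})$. Its $j$-th coefficient exceeds $\|\widehat\gamma^{(b)}\|_\infty$ for every $b$, so $D_j=0$. In the same way, $\widetilde\beta_j<\min(\beta_j,0)$ implies $D_j=0$. Hence
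$$\P(\widetilde\beta_j\notin[0,\beta_j])\le\P(D_j=0)\le\frac1{qB+1}.$$
A union bound over $j$ completes the proof. \fin

\noindent{\bf Proof of Corollary \ref{cov}:} Let $U:=X-X^\circ$. A row of $X^\circ$ has covariance $\kappa Id$, and its cross-covariance with the corresponding row of $X$ is also $\kappa Id$. Hence $X^\circ$ has iid $\mathcal N(0,\kappa)$ entries and is independent of $U$, whose rows have the invertible covariance $\Sigma-\kappa Id$. The matrices $(X^\circ|Z^{(b)}|U)$ have a density, so the fits are unique.

The response $Y^0:=Y-\beta_jX^\circ_j$ is a function of $(U,X^\circ_{-j},\varepsilon)$. The absolute coefficients of the columns of $(X^\circ|Z^{(b)})$ form a score, which depends on $U$. The preceding proof now applies with $X^\circ$ in place of $X$. \fin

For a sign vector $s$ with support $I$, define
$$f_s(h):=\sum_{i\in I}s_ih_i+\sum_{j\notin I}|h_j|,\qquad F_s(h):=\ell(\varepsilon-Ah)+f_s(h).$$
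The minimizer of $F_s$ is the estimation error for a large signal with sign $s$.

\begin{lemm}\label{limit}
\begin{itemize}
\item[i)] $F_s$ has at most one minimizer $h^s$, and it has one if $s$ is identifiable.
\item[ii)] Let $S(\beta)=s$ and $x=\widehat x(A,A\beta+\varepsilon)$. Then $s_ix_i>0$ for all $i\in I$ if and only if $h^s$ exists and $s_i(\beta_i+h^s_i)>0$ for all $i\in I$. In that case $x=\beta+h^s$.
\item[iii)] Let $\bar s$ be obtained from $s$ by adding non-zero signs on a set $T$ disjoint from $I$. A vector $h$ with $\bar s_jh_j>0$ for all $j\in T$ minimizes $F_s$ if and only if it minimizes $F_{\bar s}$.
\end{itemize}
\end{lemm}
{\bf Proof:} If $s_i(\beta_i+h_i)>0$ on $I$, then $F_s$ and $\ell(\varepsilon-A\,\cdot)+\|\beta+\cdot\,\|_1$ differ by a constant near $h$. Two distinct minimizers of $F_s$ would thus give two distinct fits for $\beta=ts$ with $t$ large. This proves uniqueness, and the same observation proves ii). Claim iii) is the local principle.

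If $s$ is identifiable, then $f_s>0$ on $\ker(A)\setminus\{0\}$. By compactness of the unit sphere and homogeneity, $K\|Ah\|_2+f_s(h)\ge c_1\|h\|_2$ for some $K,c_1>0$. Each of our losses satisfies $\ell(r)\ge K\|r\|_2-C$ for some $C$. Thus the proper lower semicontinuous function $F_s$ is coercive and attains its minimum. \fin

\noindent{\bf Proof of Proposition \ref{ident}:} If $S(\widetilde\beta)=s$, then every fit has the correct signs on $I$. By \cite[Theorem 1]{TB}, as recalled in the Introduction, $\mathcal I$ occurs.

Conversely, on $\mathcal I$, Lemma \ref{limit} gives a minimizer $h^{(b)}$ for each augmented matrix. It does not depend on the magnitudes of $\beta$. If $\beta_{\min}>2\max_b\|h^{(b)}\|_\infty$, then the $b$-th fit is $(\beta,0)+h^{(b)}$ and $S(\widetilde\beta_i)=s_i$ for all $i\in I$. The probability of this event tends to $\P(\mathcal I)$. Theorem \ref{main} bounds the probability of an error on the $p-k$ remaining components. \fin

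\subsection{Extreme coefficients for Gaussian designs}

\begin{lemm}\label{calib}
If $0<\xi<\rho(\delta)$, then (\ref{SE}) has a unique positive solution, which is continuous in $\lambda\ge0$. Moreover, $\min_\lambda\sigma_*^2=\sigma^2/(1-\min_am(a))$, and (\ref{BP}) holds for $\lambda=0$.
\end{lemm}
{\bf Proof:} The function $m$ is strictly convex, tends to infinity, and satisfies $m(0)=1/\delta>1$. So $\{m<1\}$ is an interval $(a_-,a_+)$ with $a_->0$. Gaussian integration by parts gives $m=d+a\dot m/2$, where the dot denotes the derivative. Hence $d(a_-)>1>d(a_+)$, and the strictly decreasing function $d$ equals $1$ at a unique $a_0\in(a_-,a_+)$.

Solving (\ref{SE}) amounts to solving $\lambda=\sigma(1-d)\,a/\sqrt{1-m}$ on $[a_0,a_+)$. The derivative of $a/\sqrt{1-m}$ is $(1-d)/(1-m)^{3/2}\ge0$. The right-hand side therefore increases continuously and strictly from $0$ to $\infty$.

At the minimizer of $m$ we have $d=m<1$, so this minimizer lies in $(a_0,a_+)$. Finally, (\ref{BP}) restates $d(a_0)=1$ and $1-m(a_0)=-a_0\dot m(a_0)/2$. \fin

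In Lemmas \ref{gordon} and \ref{extreme}, $A$ is an $n\times p$ matrix with iid $\mathcal N(0,1/n)$ entries, and $\varepsilon$ and $\ell$ are as in Assumption \ref{A2}. We assume $n/p\to\delta\in(0,1)$ and $|I|/n\to\xi\in(0,\rho(\delta))$. By symmetry of the columns, we take $s_i=1$ on $I$.

An event is \emph{overwhelming} if its probability is at least $1-e^{-c_1n}$ for some $c_1>0$ and all large $n$. We write $o_*(n)$ for a quantity whose absolute value is overwhelmingly at most $\zeta n$, for every fixed $\zeta>0$. The symbols $\mean$ and $\sd$ denote the empirical mean and standard deviation of the components of a vector.

We use the convex Gaussian min-max theorem \cite{TOH} in the following form. Let the matrix $G$ and the vectors $\tilde g,\bar g$ have iid standard normal entries. Let $\mathcal W,\mathcal V$ be compact and let $\psi$ be continuous. Set
\begin{align*}
P_1&:=\min_{w\in\mathcal W}\max_{v\in\mathcal V}\ v'Gw+\psi(w,v),\\
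P_2&:=\min_{w\in\mathcal W}\max_{v\in\mathcal V}\ \|w\|_2\,\tilde g'v+\|v\|_2\,\bar g'w+\psi(w,v).
\end{align*}
Then $\P(P_1<t)\le2\P(P_2\le t)$ for all $t$. If both sets are convex and $\psi$ is convex-concave, then also $\P(P_1>t)\le2\P(P_2\ge t)$.

The next lemma is a standard application of this theorem (compare \cite{MM}). We give the proof in order to include BP.

\begin{lemm}\label{gordon}
Let $I_0\subset I$ be deterministic with $|I_0|/|I|\to1$, and let $\zeta>0$. With overwhelming probability, $h^s$ exists and belongs to
$$\mathcal G:=\{h:\ |\mean(h_{I_0})+a\sigma_*|<\zeta,\ |\sd(h_{I_0})-\sigma_*|<\zeta\}.$$
\end{lemm}
{\bf Proof:} Fix $K>\max\{1/a,\,2\sigma_*,\,2/(1-\sqrt\delta)\}$. Let $\mathcal B:=\{h:\|h\|_2\le K\sqrt n\}$ and
$$F^K(h):=\max_{\|u\|_2\le K\sqrt n}\Big\{u'(\varepsilon-Ah)-\frac\lambda2\|u\|_2^2\Big\}+f_s(h)\ \le\ F_s(h).$$
We apply the min-max theorem with $G=(\varepsilon/\sigma\,|\,\sqrt nA)$, $w=(\sigma\sqrt n,-h)$ and $v=u/\sqrt n$. Uniformly on $\mathcal B$, the auxiliary objective equals $\max_{0\le z\le K}\Psi(h,z)+o_*(n)$, where
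$$\Psi(h,z):=z\big(\phi(h)-g'h\big)-\frac{\lambda nz^2}2+f_s(h),\qquad\phi(h):=\sqrt{n^2\sigma^2+n\|h\|_2^2},$$
and $g\sim\mathcal N(0,Id_p)$.

Define $x_i:=g_i-a$ for $i\in I$ and $x_j:=S(g_j)(|g_j|-a)_+$ for $j\notin I$. Let $h^*:=\sigma_*x$. Then $af_s(h)\ge(g-x)'h$ for all $h$, with equality at $h^*$. Bernstein's inequality gives $\|x\|_2^2=nm(a)+o_*(n)$ and $g'x=nd(a)+o_*(n)$. By (\ref{SE}),
$$\phi(h^*)=n\sigma_*+o_*(n),\qquad\phi(h^*)-g'h^*=n\lambda/a+o_*(n).$$
Consequently, for a constant $\omega$,
\begin{equation}\label{up}
\max_{0\le z\le K}\Psi(h^*,z)=\Psi(h^*,1/a)+o_*(n)=n\omega+o_*(n).
\end{equation}
On $\mathcal B$, the Hessian of $\phi$ is at least $\sigma^2(\sigma^2+K^2)^{-3/2}Id$. Also $\nabla\phi(h^*)=n\sigma_*x/\phi(h^*)$, and overwhelmingly $\|h^*\|_2\le\sigma_*\sqrt n$. Thus, for some $c_2>0$ and uniformly on $\mathcal B$,
\begin{equation}\label{low}
a\big(\Psi(h,1/a)-\Psi(h^*,1/a)\big)\ge\phi(h)-\phi(h^*)-x'(h-h^*)\ge c_2\|h-h^*\|_2^2+o_*(n).
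\end{equation}

Let $\mathcal C$ be the union of $\mathcal B\setminus\mathcal G$ and the boundary of $\mathcal B$. It is compact and deterministic. The mean and standard deviation over $I_0$ are $|I_0|^{-1/2}$-Lipschitz, and at $h^*$ they concentrate around $-a\sigma_*$ and $\sigma_*$. So, overwhelmingly, the distance from $h^*$ to $\mathcal C$ is at least a constant times $\sqrt n$. By (\ref{up}), (\ref{low}) and the two parts of the min-max theorem, there is $c_3>0$ such that, overwhelmingly,
$$\min_{\mathcal B}F^K\le n(\omega+c_3)<n(\omega+2c_3)\le\min_{\mathcal C}F^K .$$
A minimizer $h$ of $F^K$ on $\mathcal B$ then lies in $\mathcal G$ and in the interior of $\mathcal B$. Hence it minimizes $F^K$ on $\R^p$.

By the optimality condition, some maximizer $u$ in the definition of $F^K(h)$ satisfies $A'u\in\partial f_s(h)\subset[-1,1]^p$. Overwhelmingly, the smallest singular value of $A'$ is at least $\frac23(\delta^{-1/2}-1)$, which gives $\|u\|_2<K\sqrt n$. The constraint on $u$ is thus inactive and $F^K(h)=F_s(h)$. Since $F^K\le F_s$, the vector $h$ minimizes $F_s$. \fin

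\begin{lemm}\label{extreme}
Write $h=h^s$.
\begin{itemize}
\item[i)] Let $J$ be a deterministic set disjoint from $I$, with $\liminf|J|/p>0$. Then, in probability,
$$\min_{i\in I}h_i/L_p\to-\sigma_*,\qquad\max_{j\in J}|h_j|/L_p\to\sigma_* .$$
\item[ii)] For fixed $x>0$, uniformly in $i\in I$ and $j\notin I$,
$$\P\big(h\text{ does not exist, or }|h_j|-h_i\ge x\sigma_*L_p\big)\le p^{-x^2/2+o(1)} .$$
\end{itemize}
\end{lemm}
{\bf Proof:} {\bf Components in $I$.} Let $O$ be an orthogonal matrix on $\R^I$ which fixes ${\bf 1}=(1,\dots,1)$. Replacing the columns $A_I$ by $A_IO'$ preserves the law of $(A,\varepsilon)$ and the existence of $h$, and replaces $h_I$ by $Oh_I$. Hence, given that $h$ exists and $\sd(h_I)>0$,
\begin{equation}\label{sphere}
V:=\frac{h_I-\mean(h_I){\bf 1}}{\sd(h_I)}\quad\text{has the law of}\quad\frac{g_I-\mean(g_I){\bf 1}}{\sd(g_I)},
\end{equation}
where $g$ is standard Gaussian. This is the uniform law on the sphere of radius $\sqrt k$ in ${\bf 1}^\perp$. Together with Lemma \ref{gordon}, it proves the first limit. The usual bound for spherical caps gives
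\begin{equation}\label{cap}
\P(v'V\ge y)\le\exp\Big(-\frac{k-1}{2k}\,\frac{y^2}{\|v\|_2^2}\Big)\qquad(y>0,\ v\ne0).
\end{equation}

\noindent{\bf Components outside $I$.} Fix $x>0$ and let $y:=xL_p$. Define $\mathcal G$ with $I_0=I$ and $\zeta=\sigma_*/2$. Let $Q$ be the number of $j\in J$ such that $|h_j|>\mean(h_I)+y\,\sd(h_I)$, with $Q:=0$ unless $h$ exists and lies in $\mathcal G$. On $\mathcal G$ this level is positive for large $n$.

Let $T\subset J$ have $r\in\{1,2\}$ elements. Let $\bar h:=h^{\bar s}$, where $\bar s$ is the indicator of $I\cup T$. By Lemma \ref{limit} iii) and the symmetry of the columns in $T$, the probability that all $j\in T$ are counted in $Q$ equals
$$2^r\,\P\big(\bar h\in\mathcal G,\ \bar h_j>\mean(\bar h_I)+y\,\sd(\bar h_I)\ \ \forall j\in T\big).$$
By Lemma \ref{gordon} applied to $\bar s$, the event $\bar h\in\mathcal G$ is overwhelming. The remaining inequalities are invariant under increasing affine transformations of the components of $\bar h$. By (\ref{sphere}) applied to $I\cup T$, the displayed expression therefore equals
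$$2^r\,\E\,\overline\Phi\big(\mean(g_I)+y\,\sd(g_I)\big)^r+O(e^{-c_1n})=(1+o(1))\big(2\overline\Phi(y)\big)^r .$$
For the last equality, note that $|\mean(g_I)|$ and $|\sd(g_I)-1|$ are at most $k^{-1/3}$, except with a probability smaller than any power of $1/p$.

It follows that $\E Q=p^{1-x^2+o(1)}$ and $\E Q(Q-1)=(1+o(1))(\E Q)^2$. By the inequalities of Markov and Chebyshev, $\P(Q>0)$ tends to $0$ if $x>1$ and to $1$ if $x<1$. Since $\mean(h_I)\to-a\sigma_*$ and $\sd(h_I)\to\sigma_*$ in probability, the second limit follows.

\noindent{\bf Pairs.} Let $t:=x\sigma_*L_p$ and take $T=\{j\}$. Separating the cases $h_j=0$ and $h_j\ne0$, Lemma \ref{limit} iii) gives
$$\P(|h_j|-h_i\ge t)\le\P(-h_i\ge t)+2\,\P(\bar h_j-\bar h_i\ge t).$$
Apply Lemma \ref{gordon} with arbitrarily small $\zeta$, and (\ref{cap}) on $I$ and on $I\cup\{j\}$. The two terms are at most $p^{-x^2+o(1)}$ and $p^{-x^2/2+o(1)}$. The probability that $h$ does not exist is exponentially small. \fin

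\subsection{Proofs of Theorems \ref{zeroone} and \ref{power}}
We may assume that $\beta_i>0$ on $I$. Lemma \ref{extreme} applies to $X$ with parameter $\delta$ when $\xi<\rho(\delta)$. It applies to each $(X|Z^{(b)})$ with parameter $\delta_c$ when $\xi<\rho(\delta_c)$, and $L_{p+q}/L_p\to1$. Since $m$ increases with $1/\delta$, the second condition implies the first.

\medskip\noindent{\bf Proof of Theorem \ref{zeroone}:} Since $\beta_{\min}/L_p\to\infty$, Lemmas \ref{limit} ii) and \ref{extreme} i) show that, in probability,
$$\max_{j\notin I}|\widehat\beta_j|/L_p\to\sigma_*(\delta),\qquad\tau_b/L_p\to\sigma_*(\delta_c).$$
The number $\lceil p/q\rceil$ is bounded, so $M/L_p\to\sigma_*(\delta_c)$. For any $\zeta>0$, Markov's inequality shows that the conditional probability of $|M/L_p-\sigma_*(\delta_c)|>\zeta$ tends to $0$ in probability. The same holds for the fraction of replicates with this property. Hence $\widehat\tau/L_p\to\sigma_*(\delta_c)$ for each version of the quantile, which proves i) and ii).

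Now let $\lambda=0$ and $\xi\to0$. By (\ref{BP}),
$$\sigma^2/\sigma_*^2(\delta)\to H\big(\overline\Phi^{\,-1}(\delta/2)\big),\qquad H(a):=a\,\E(N-a\mid N>a).$$
The number $H(a)$ is the mean of the density proportional to $\exp(-u-u^2/(2a^2))$ on $u>0$. This family has a strictly increasing likelihood ratio in $a>0$, so $H$ is strictly increasing. Since $\delta_c<\delta$, we get $\sigma_*(\delta_c)<\sigma_*(\delta)$ for small $\xi$. By continuity, the inequality persists for small $\lambda>0$.

Finally, $\min_am(a)$ is strictly larger for $\delta_c$ than for $\delta$. By Lemma \ref{calib}, $\sigma_*(\delta_c)$ exceeds $\min_\lambda\sigma_*(\delta)$ for every value of the tuning parameter. \fin

\noindent{\bf Proof of Theorem \ref{power}:}\\
{\bf Necessary condition.} This follows from Proposition \ref{ident} and the Donoho-Tanner transition for $(X|Z^{(1)})$.

\noindent{\bf Sufficient condition.} Let $h^{(b)}$ be the minimizer of Lemma \ref{limit} for $(X|Z^{(b)})$. There are $kqB\le k(p/\alpha+q)=p^{2+o(1)}$ triples $(i,l,b)$ with $i\in I$, $l\le q$ and $b\le B$. Apply Lemma \ref{extreme} ii) with $x=2+\eta$, so that $x^2/2>2$. By a union bound, with probability tending to $1$, all the $h^{(b)}$ exist and
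$$\beta_i+h^{(b)}_i>|h^{(b)}_{p+l}|\qquad\text{for all }(i,l,b).$$
By Lemma \ref{limit} ii), the $b$-th fit is then $(\beta,0)+h^{(b)}$, so $\widehat\beta_i^{(b)}>\tau_b$ for all $i\in I$ and all $b$. Thus $\widetilde\beta_i>0$ on $I$. By Theorem \ref{main}, $\widetilde\beta$ vanishes outside $I$ with probability at least $1-\alpha$.

\noindent{\bf Benchmark.} If some threshold recovers $S(\beta)$, then $\widehat\beta_i>\max_{j\notin I}|\widehat\beta_j|$ for all $i\in I$. By Lemma \ref{limit} ii), $\widehat\beta=\beta+h^s$, and therefore
$$\|\beta\|_\infty>\max_{j\notin I}|h^s_j|-\min_{i\in I}h^s_i .$$
By Lemma \ref{extreme} i), the right-hand side divided by $L_p$ tends to $2\sigma_*(\delta)$ in probability. The probability of this inequality thus tends to $0$. \fin

\end{document}
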